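# A Learnable Stable Family of Languages Composes with All Regular Ones Exactly When It Is Regular

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two kinds of constraint may each be learnable from positive data while their conjunctions are not. We study this failure for *stable* families of languages: those that contain $\Sigma^*$ for every alphabet $\Sigma$ and are closed under quotients and inverse non-erasing morphisms. Call a family learnable if it is identifiable in the limit from positive data over every finite alphabet, by learners that need not be computable. We prove that a learnable stable family has a learnable pointwise intersection with every learnable stable family of regular languages if and only if all of its own languages are regular. The same condition decides whether all those families are weakly robust in its presence. If even one of its languages is not regular, both properties fail, over a larger alphabet, against a learnable stable family of cofinite languages. The proof rests on a new pumping characterization of the regular languages.

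**Keywords:** identification in the limit, grammatical inference, robustness, regular languages, pumping conditions, uniformly recurrent words

## 1 Introduction

This paper asks when classes of languages that can be learned separately, in the sense of Gold [10], can also be learned together. The question comes from Kaelbling, Lambert and Heinz [13]. A phonotactic pattern is a conjunction of constraints, so the evidence for each constraint is filtered by all the others. Those authors define what it means for a learner to be robust to this interference, and they call for a compositional theory of learning. They also report an example, due to Clark, of two learnable classes whose pointwise intersection is not learnable.

The failure occurs among standard classes too. The substitutable context-free languages are learnable [5] and include $L=\{a^ncb^n : n\ge 0\}$. The zero-reversible languages are learnable [2] and include $\Sigma^*$ and every $L_m=\{a^ncb^n : n\le m\}$. The pointwise intersection of these classes contains the chain $L_0\subset L_1\subset\cdots$ and its union $L$, so it is not learnable.

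Both classes are *stable*: they include the vacuous constraint, and they are closed under fixing a context and under recoding letters as nonempty words. So are the usual local, piecewise and tier-based classes. We show that the failure in the example is explained by the non-regularity of $L$. For stable families that are learnable over every alphabet, we prove two things.

1. Families of regular languages always compose. Each has a learner, chosen without reference to the others, and the hypotheses of these learners can simply be intersected.
2. A family containing any non-regular language fails to compose with some family of cofinite languages, over an enlarged alphabet.

The second statement is the main contribution. It assumes nothing about how the non-regular language is represented or generated.

The closest earlier work on interference is of three kinds.

- **Finiteness conditions.** Finite elasticity [23, 19] implies learnability and is preserved by pointwise intersection [18]. Kaelbling et al. [13] prove robustness for intersection-closed classes with string extension learners [11] that return least hypotheses and converge on every text. The chain above shows that the zero-reversible languages meet neither condition.
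- **Particular classes.** Kobayashi and Yokomori show that the reversible learner converges on texts for arbitrary regular languages [16], and they study restrictions of the zero-reversible class to subspaces [17]. Our first statement derives such behavior from learnability and stability alone.
- **Arbitrary omissions.** Kleinberg and Wei [15] characterize identification when any infinite subset of the target may be presented. Our omissions come from a second learnable family.

To prove the second statement we give a necessary and sufficient pumping condition for regularity, which to our knowledge is new. The characterizations of Jaffe [12], Ehrenfeucht, Parikh and Rozenberg [8], and Varricchio [22] all control *where* in a word pumping takes place. The condition that we extract from learnability gives no such control, and most of the proof is spent recovering it.

## 2 Background

### 2.1 Identification in the Limit

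Alphabets are finite and nonempty. A **text** for $L\subseteq\Sigma^*$ is an infinite sequence of words and pauses whose words are exactly those of $L$. A **learner** is a function from finite initial segments of texts to grammars. It need not be computable unless we say so. It **converges** to a language $H$ on a text if almost all of its outputs denote $H$. A class is **learnable** if one learner converges to $L$ on every text for every member $L$.

A **telltale** for $L$ in a class $C$ is a finite $S\subseteq L$ such that no $L'\in C$ satisfies $S\subseteq L'\subsetneq L$.

**Theorem 1 (Angluin [1]; see [20] for arbitrary learners).** *Every member of a learnable class has a telltale in that class.*

This holds for every system of grammars. Convergence to a language and convergence to a grammar are interchangeable here, since a learner may always use one fixed grammar for each language.

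The **pointwise intersection** of two classes is $C\Cap D=\{L\cap M : L\in C,\ M\in D\}$. The next definition is from [13].

**Definition 1.** A class $C$ is **weakly robust in the presence of** $D$ if some learner has the following property. For all $L\in C$ and $M\in D$, there is a language $H$ with $H\cap M=L\cap M$ to which the learner converges on every text for $L\cap M$. If moreover $H$ always lies in $C$, then $C$ is **strongly robust** in the presence of $D$.

### 2.2 Stable Families and Related Formal Language Classes

A **family** $\mathcal C$ assigns a class $\mathcal C(\Sigma)$ of languages to each alphabet $\Sigma$. Pointwise intersection is taken alphabet by alphabet. A family is learnable, or robust in the presence of another, if it is so over every alphabet.

**Definition 2.** A family $\mathcal C$ is **stable** if, for all alphabets $\Sigma,\Gamma$:

1. $\Sigma^*\in\mathcal C(\Sigma)$;
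2. if $L\in\mathcal C(\Sigma)$ and $u,v\in\Sigma^*$, then $u^{-1}Lv^{-1}=\{w:uwv\in L\}$ lies in $\mathcal C(\Sigma)$;
3. if $L\in\mathcal C(\Sigma)$ and $h\colon\Gamma^*\to\Sigma^*$ is a non-erasing morphism, then $h^{-1}(L)\in\mathcal C(\Gamma)$.

No Boolean closure is required. The first condition follows from the others as soon as one member has an infinite regular subset. That member contains some $ux^*v$ with $x$ nonempty, and we may take a quotient and send every letter to $x$. The pointwise intersection of stable families is stable.

For fixed $k$, the strictly $k$-local, strictly $k$-piecewise, locally $k$-testable and piecewise $k$-testable families are stable. So is the tier-based strictly $k$-local family with unspecified tier. These families, described in [13], are finite over each alphabet.

There are also stable families that are infinite over a fixed alphabet. The $k$-reversible languages are the regular languages in which $u_1xw,u_2xw,u_1xw'\in L$ and $|x|\ge k$ imply $u_2xw'\in L$ [2]. A language is substitutable if $uxv,uyv,u'xv'\in L$ imply $u'yv'\in L$ for nonempty $x,y$ [5]. Both implications pass to quotients and to inverse images under non-erasing morphisms. Hence the $k$-reversible and the substitutable context-free families are stable.

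### 2.3 Words and Automata

We write $X^{\le n}$ for the set of products of at most $n$ words of $X$, including the empty word $\varepsilon$. A *factor* is a contiguous subword. Numerical functions map positive integers to positive integers.

An infinite word is **uniformly recurrent** if each of its factors occurs in all of its sufficiently long factors. We use the following standard fact [6]: every infinite factor-closed language over a finite alphabet contains all factors of some uniformly recurrent word.

A **transition system** is a finite set $Q$ on which letters, and hence words, act as total functions, written on the right. The **rank** of a word $z$ is $|Qz|$. It is at most the rank of any factor of $z$. We need a familiar cancellation property.

**Lemma 1.** *Suppose $z'$ begins and ends with $z$, and $\gamma z\delta$ has the same rank as $z$. If $\gamma z'\delta$ acts as $\gamma z\delta$, then $z'$ acts as $z$.*

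*Proof.* We have $Q\gamma z\subseteq Qz$. Equality of the ranks therefore gives $Q\gamma z=Qz$ and shows that $\delta$ is injective on $Qz$. As $z'$ ends with $z$, also $Q\gamma z'\subseteq Qz$. Cancelling $\delta$ shows that $\gamma z'$ acts as $\gamma z$. Write $z'=zy$. Then $y$ fixes each element of $Q\gamma z=Qz$, so $zy$ acts as $z$. □

## 3 Composition

This section proves the following theorem.

**Theorem 2.** *For a learnable stable family $\mathcal C$, the following are equivalent.*

1. *Every language of $\mathcal C$ is regular.*
2. *$\mathcal C\Cap\mathcal D$ is learnable for every learnable stable family $\mathcal D$ of regular languages.*
3. *Every learnable stable family $\mathcal D$ of regular languages is weakly robust in the presence of $\mathcal C$.*

*The equivalence still holds if $\mathcal D$ is further required to consist of cofinite languages and to have a computable learner over each alphabet.*

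We first show that regularity suffices. We then establish the pumping characterization and use it to show that regularity is necessary.

### 3.1 Regular Interference

In a learnable stable family, a bounded number of repetitions always justifies inferring arbitrarily many.

**Definition 3.** A language $L\subseteq\Sigma^*$ has **modulus** $N$ if, for all $r\ge1$, all $u,v\in\Sigma^*$ and all $X\subseteq\Sigma^+$ with $|X|\le r$,
$$uX^{\le N(r)}v\subseteq L\quad\Longrightarrow\quad uX^*v\subseteq L .$$

Having modulus $N$ is preserved by intersections and quotients. It is preserved by inverse non-erasing morphisms as well, because $|h(X)|\le|X|$.

**Lemma 2.** *The languages of a learnable stable family $\mathcal C$ have a common modulus.*

*Proof.* Let $\Gamma$ have $r$ letters, and let $N(r)$ bound the lengths of the words in a telltale for $\Gamma^*$ in $\mathcal C(\Gamma)$. Suppose $L\in\mathcal C(\Sigma)$ contains $uX^{\le N(r)}v$, where $|X|\le r$. The case $X=\varnothing$ is trivial. Otherwise let $h$ map $\Gamma$ onto $X$. The language $h^{-1}(u^{-1}Lv^{-1})$ belongs to $\mathcal C(\Gamma)$ and contains the telltale, so it is $\Gamma^*$. Thus $uX^*v\subseteq L$. □

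The next proof replaces each Kleene star by a finite sum, an idea familiar from locally closed semirings [9].

**Theorem 3.** *For each $N$ and $\Sigma$ there is a learner $\varphi_N$, computable if $N$ is, with the following property. On every text for a regular language $R$, it converges to a regular language $H$ that depends only on $R$. Moreover $R\subseteq H\subseteq L$ for every language $L\supseteq R$ of modulus $N$.*

*Proof.* To each regular expression $e$ we assign a finite subset $T(e)$ of its language $\mathcal L(e)$. For atomic $e$, let $T(e)=\mathcal L(e)$. Otherwise let
$$T(e+f)=T(e)\cup T(f),\qquad T(ef)=T(e)T(f),\qquad T(e^*)=X^{\le N(r)},$$
where $X=T(e)\setminus\{\varepsilon\}$ and $r=\max(1,|X|)$.

We claim that if $L$ has modulus $N$, then $uT(e)v\subseteq L$ implies $u\mathcal L(e)v\subseteq L$, for all $u,v$. We argue by induction on $e$. Atoms and unions are immediate.

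If $uT(e)T(f)v\subseteq L$, apply the claim for $f$ in each context $(ux,v)$ with $x\in T(e)$. This gives $uT(e)\mathcal L(f)v\subseteq L$. Then apply the claim for $e$ in each context $(u,yv)$ with $y\in\mathcal L(f)$.

If $uT(e^*)v\subseteq L$, the modulus gives $uT(e)^jv\subseteq L$ for every $j$. Replacing the $j$ factors one at a time, as for concatenation, gives $u\mathcal L(e)^jv\subseteq L$. The claim follows.

Fix an effective enumeration of the regular expressions. Having seen the finite set $F$, the learner outputs the first $e$ with $T(e)\subseteq F\subseteq\mathcal L(e)$. Any expression for $F$ qualifies, so the search ends.

Let $e_R$ be the first expression with $T(e_R)\subseteq R\subseteq\mathcal L(e_R)$. It exists because any expression for $R$ qualifies. On a text for $R$, the expression $e_R$ is eligible from some point on. An earlier $e$ either has $T(e)\not\subseteq R$ and is never eligible, or has $R\not\subseteq\mathcal L(e)$ and is eventually excluded. So the learner converges to $H=\mathcal L(e_R)$. The claim gives $H\subseteq L$ for every $L\supseteq R$ of modulus $N$. □

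**Corollary 1.** *Let $\mathcal C_1,\dots,\mathcal C_n$ be learnable stable families of regular languages.*

1. *Each $\mathcal C_i$ is weakly robust in the presence of the family of all regular languages. It is strongly robust in that presence if every finite set of words has a least superset in $\mathcal C_i$.*
2. *$\mathcal C_1\Cap\cdots\Cap\mathcal C_n$ is learnable by intersecting the outputs of $n$ learners, the $i$-th of which depends only on $\mathcal C_i$.*

*Proof.* Let $N_i$ be a modulus for $\mathcal C_i$. Take $L$ in $\mathcal C_i$ and a regular $M$, and put $R=L\cap M$. On texts for $R$, the learner $\varphi_{N_i}$ converges to some $H$ with $R\subseteq H\subseteq L$. Hence $H\cap M=R$.

If least supersets exist, output the least member containing the data instead. Once $T(e_R)$ has appeared, the members containing the data are exactly those containing $R$. From then on the hypothesis is the least such member, which lies between $R$ and $L$.

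For the second part, let $R=L_1\cap\cdots\cap L_n$ with $L_i$ in $\mathcal C_i$. The limits $H_i$ of the learners $\varphi_{N_i}$ satisfy $R\subseteq H_i\subseteq L_i$, so their intersection is $R$. □

### 3.2 A Pumping Characterization of Regularity

Fix a language $M\subseteq\Sigma^*$.

**Definition 4.** An **iteration** in a word $w$, relative to $M$, is a factorization $w=ux_1\cdots x_pv$ with nonempty **blocks** $x_i$ such that $u\{x_1,\dots,x_p\}^*v\subseteq M$. Its **width** is the greatest length of a block.

Any stretch of consecutive blocks again forms an iteration, with the other blocks absorbed into $u$ and $v$.

**Theorem 4.** *A language $M$ is regular if and only if it satisfies both of the following conditions.*

**(A)** *For every $\ell$ there is an $n(\ell)$ such that, for all words $u,v$ and every set $X$ of nonempty words of length at most $\ell$, the inclusion $uX^{\le n(\ell)}v\subseteq M$ implies $uX^*v\subseteq M$.*

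**(B)** *For every function $k$, all but finitely many words of $M$ have, for some $\ell$, an iteration of width at most $\ell$ with at least $k(\ell)$ blocks.*

The proof needs three lemmas, throughout which we assume (A) and (B).

Write $x\preceq y$ if $\alpha x\beta\in M$ implies $\alpha y\beta\in M$ for all $\alpha,\beta$. This preorder is compatible with concatenation. Its associated equivalence $\equiv$ is the syntactic congruence, which has finite index exactly when $M$ is regular. A context $(\alpha,\beta)$ **separates** $x$ from $y$ if $\alpha x\beta\in M$ and $\alpha y\beta\notin M$. Its length is $|\alpha\beta|$.

The first lemma forces an iteration into a chosen factor. Put $g(\ell)=2\ell\, n(\ell)+2$.

**Lemma 3.** *Let $(\alpha,\beta)$ be a shortest context separating $x$ from $y$. If an iteration in $\alpha x\beta$ has width at most $\ell$ and at least $m+g(\ell)$ blocks, then $m$ consecutive blocks lie inside the displayed $x$.*

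*Proof.* Let the iteration be $ux_1\cdots x_pv$, and let $X$ be its set of blocks. Suppose more than $\ell\,n(\ell)$ blocks lie inside $\alpha$, and let $z$ be their product. Then $\alpha=uz\alpha'$ and $\alpha'x\beta\in X^*v$, so
$$uX^*\alpha'x\beta\subseteq M .$$
On the other hand, $uz\alpha'y\beta\notin M$. By (A), some $z'\in X^{\le n(\ell)}$ has $uz'\alpha'y\beta\notin M$. Thus $(uz'\alpha',\beta)$ separates $x$ from $y$. Since $|z'|\le\ell\,n(\ell)<|z|$, this contradicts minimality.

Symmetrically, at most $\ell\,n(\ell)$ blocks lie inside $\beta$. At most two blocks cross an end of $x$. The remaining blocks lie inside $x$ and are consecutive. □

The second lemma finds a factor at which insertions preserve membership, whatever the context.

**Lemma 4.** *For every uniformly recurrent word $\xi$ over $\Sigma$, there are a nonempty prefix $c$ of $\xi$ and a transition system $A$ such that:*

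1. *$c$ has the least rank on $A$ among the factors of $\xi$;*
2. *$c\preceq c'$ whenever $c'$ begins and ends with $c$ and acts as $c$ on $A$.*

*Proof.* Let $A_\ell$ be the disjoint union of the minimal complete automata of the languages $X^*$, where $X$ ranges over the sets of nonempty words of length at most $\ell$. Words that act alike on $A_\ell$ belong to the same such languages $X^*$. Words that act alike on $A_j$ also do so on $A_\ell$ for every $\ell\le j$.

By uniform recurrence, there is a strictly increasing function $m$ such that every factor of $\xi$ of length at least $m(\ell)$ has the least rank on $A_\ell$ among the factors of $\xi$. Let $c_j$ be the prefix of $\xi$ of length $m(j)$. Each pair $(c_j,A_j)$ has property 1. Suppose none has property 2.

For each $j$, choose a counterexample $c_j'$ and a shortest context $(\alpha_j,\beta_j)$ separating $c_j$ from $c_j'$. The words $\alpha_jc_j\beta_j$ belong to $M$ and have unbounded length. By (B), one of them has, for some $\ell$, an iteration of width at most $\ell$ with at least $m(\ell)+g(\ell)$ blocks. Fix this $j$ and this $\ell$.

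Lemma 3 gives $c_j=\gamma z\delta$, where $z$ is a product of $m(\ell)$ blocks. The set $X$ of these blocks satisfies
$$\alpha_j\gamma X^*\delta\beta_j\subseteq M. \tag{1}$$
Since $m(\ell)\le|z|\le m(j)$, we have $\ell\le j$, and the words $z$ and $c_j$ have the same rank on $A_\ell$.

The word $c_j'$ begins and ends with $c_j$. It can therefore be written as $\gamma z'\delta$, where $z'$ begins and ends with $z$. It acts as $c_j$ on $A_j$, and hence on $A_\ell$. By Lemma 1, $z'$ acts as $z$ on $A_\ell$, so $z'\in X^*$. Now (1) gives $\alpha_jc_j'\beta_j\in M$, contrary to the choice of context. □

The third lemma will let us turn these one-way insertions into equivalences. Call $d$ an **upper bound** of a set $E$ if $e\preceq d$ for all $e\in E$.

**Lemma 5.** *Every regular language $E$ has a finite subset $E_0$ such that every upper bound of $E_0$ is an upper bound of $E$.*

*Proof.* Let $E$ have a deterministic automaton with $q$ states. Apply (B) with $k(\ell)=q+g(\ell)$, and let $b$ bound the lengths of the exceptional words. Put $E_0=E\cap\Sigma^{\le b}$.

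Suppose $d$ is not an upper bound of $E$. Choose $e\in E$ and a context $(\alpha,\beta)$ separating $e$ from $d$, with $|\alpha e\beta|$ as small as possible. In particular, this is a shortest context separating $e$ from $d$.

If $|\alpha e\beta|>b$, then by Lemma 3 some iteration in $\alpha e\beta$ has $q$ consecutive blocks inside $e$. While reading $e$, the automaton is in the same state at two of their $q+1$ boundaries. Deleting the blocks between these boundaries gives a shorter $e'\in E$ with $\alpha e'\beta\in M$. As $\alpha d\beta\notin M$, this contradicts minimality.

Hence $|\alpha e\beta|\le b$. So $e\in E_0$, and $d$ is not an upper bound of $E_0$. □

The remaining argument combines two established ideas: finding a uniformly recurrent word among shortest representatives [6], and ordering words by insertion [7].

*Proof of Theorem 4.* ($\Rightarrow$) Let $M$ have a complete deterministic automaton with $q$ states. A state reachable from another by a word of $X^*$ is reachable by a word of $X^{\le q}$. So (A) holds with $n(\ell)=q$.

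Brown's lemma [4] says that, given $q$ and $k$, every sufficiently long sequence over $q$ symbols contains, for some $\ell$, $k(\ell)+1$ occurrences of one symbol with successive ones at most $\ell$ apart. Apply it to the states of an accepting run. The loops between these occurrences are the blocks required by (B).

($\Leftarrow$) Suppose $M$ satisfies (A) and (B) but is not regular. The words that are not $\equiv$-equivalent to any shorter word form an infinite factor-closed language. Choose a uniformly recurrent $\xi$ whose factors all lie in this language. We obtain a contradiction by finding two distinct equivalent prefixes of $\xi$.

Take $c$ and $A$ from Lemma 4, and let $Q$ be the state set of $A$. List the prefixes of $\xi$ that end with $c$, in order of length, as $\xi_0=c,\xi_1,\xi_2,\dots$, and write $\xi_i=\xi_{i-1}y_i$. By uniform recurrence, the $y_i$ take only finitely many values. Each $cy_i$ ends with $c$. Consequently, appending any product of the $y_i$ to a word ending with $c$ gives another word ending with $c$.

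Let $\tau_i$ be the action of $\xi_i$ on $A$. We claim that
$$i\le j\ \text{ and }\ \tau_i=\tau_j\quad\Longrightarrow\quad c\preceq c\,y_{i+1}\cdots y_j. \tag{2}$$
Indeed, $Q\xi_i\subseteq Qc$, and equality holds because $c$ has least rank. If $\tau_i=\tau_j$, then $y_{i+1}\cdots y_j$ fixes this set pointwise. So $cy_{i+1}\cdots y_j$ acts as $c$. It also begins and ends with $c$, and Lemma 4 gives (2).

Regard $f_i=(\tau_{i-1},y_i,\tau_i)$ as an edge labelled $y_i$. There are finitely many distinct edges. Choose $s$ such that each $f_i$ with $i>s$ recurs infinitely often, and let $G$ be the finite graph of these edges. The set $J=\{j\ge s:\tau_j=\tau_s\}$ is infinite, because $f_{s+1}$ recurs. The language
$$E=\{\xi_s\,y : y\text{ labels a closed walk at }\tau_s\text{ in }G\}$$
is regular and contains $\xi_j$ for every $j\in J$.

Let $e\in E$. Since every edge of $G$ recurs, the walk for $e$ can be written as $f_{i_1},\dots,f_{i_p}$ with $s<i_1<\cdots<i_p$. For every sufficiently large $j\in J$ we then have
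$$e=\xi_s\,y_{i_1}\cdots y_{i_p},\qquad \xi_j=\xi_s\,z_0\,y_{i_1}\,z_1\cdots y_{i_p}\,z_p ,$$
where each $z_h$ is the product of the skipped $y_i$ at that place. The chosen edges form a closed walk at $\tau_s$, and $\tau_j=\tau_s$. So each skipped stretch starts and ends at the same vertex, and (2) gives $c\preceq cz_h$. Inserting the $z_h$ into $e$ one at a time places each directly after an occurrence of $c$. Therefore $e\preceq\xi_j$.

Take $E_0$ from Lemma 5. As $E_0$ is finite, $\xi_j$ is an upper bound of $E_0$ for all sufficiently large $j\in J$, and hence an upper bound of $E$. These prefixes themselves belong to $E$, so any two of them are equivalent. This is the desired contradiction. □

### 3.3 Non-regular Interference

A language with a modulus satisfies (A). If it is not regular, it therefore violates (B), and infinitely many of its words lack long iterations of small width. We will remove these words one at a time by intersecting with cofinite languages of a common modulus.

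There is one obstacle. Condition (B) concerns the *lengths* of blocks, whereas a modulus concerns the *number* of distinct blocks, however long they are. We connect the two by adding a second track in which long blocks cannot recur quickly.

Call a word **sparse** if it has no factor $xyx$ with $x$ nonempty and $|y|<|x|^2$. Factors of sparse words are sparse. Words with widely separated repetitions go back to Beck [3]. The version we need follows from the counting method presented by Rosenfeld [21].

**Lemma 6.** *Over an alphabet $\Delta$ of 14 letters there are sparse words of every length.*

*Proof.* Let $a_m$ count the sparse words of length $m$, so that $a_0=1$. We show by induction that $a_{m+1}\ge2a_m$.

A one-letter extension of a sparse word of length $m$ either is sparse or ends with a forbidden $xyx$. In the latter case it is determined by $i=|x|$, one of $i^2$ values of $|y|$, and its sparse prefix of length $m+1-i$. By induction, $a_{m+1-i}\le2^{1-i}a_m$. Hence
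$$a_{m+1}\ge 14a_m-a_m\sum_{i\ge1}i^2\,2^{1-i}=2a_m. \qquad\square$$

**Lemma 7.** *For every function $k$ there is a function $t$ with the following property. If a sparse word is a product of at least $t(r)$ nonempty blocks, at most $r$ of them distinct, then for some $\ell$ there are $k(\ell)$ consecutive blocks, each of length at most $\ell$.*

*Proof.* Put $t(1)=2$. The case $r=1$ is vacuous, since a nonempty square is not sparse. For $r>1$, write $t'=t(r-1)$ and put $t(r)=\max\{k(t'),\,2t'+1\}$.

Let $x$ be a longest block. If $|x|\le t'$, take $\ell=t'$. Otherwise it suffices, by induction, to find $t'$ consecutive blocks different from $x$. If $x$ occurs just once as a block, there are at least $t'$ blocks on one side of it. If it occurs more often, two successive occurrences are separated by at least $|x|^2$ letters, and hence by at least $|x|>t'$ blocks. □

**Lemma 8.** *A sequence of at least $(B+1)^r$ terms taking at most $r$ values has a nonempty stretch of consecutive terms in which every value that occurs does so more than $B$ times.*

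*Proof.* The case $r=1$ is clear. If the whole sequence is not such a stretch, delete a value that occurs between $1$ and $B$ times. This leaves at most $B+1$ stretches, of total length at least $(B+1)^r-B$. One of them has at least $(B+1)^{r-1}$ terms, and induction applies to it. □

**Theorem 5.** *Let $M\subseteq\Sigma^*$ be a non-regular language with a modulus. Let $\pi\colon(\Sigma\times\Delta)^*\to\Sigma^*$ be the projection, where $|\Delta|=14$, and put $M'=\pi^{-1}(M)$. There is a function $N'$ such that, for infinitely many $w\in M'$, some cofinite language $L_w$ of modulus $N'$ satisfies*
$$M'\cap L_w=M'\setminus\{w\}.$$

*Proof.* Let $N$ be a modulus for $M$, and hence for $M'$. Then $M$ satisfies (A) with $n(\ell)=N(|\Sigma^{\le\ell}|)$. By Theorem 4 it violates (B). So there are a function $k$ and infinitely many words of $M$ that have, for no $\ell$, an iteration of width at most $\ell$ with at least $k(\ell)$ blocks.

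Pair each of these words, letter by letter, with a sparse word of the same length. This gives an infinite set $W\subseteq M'$. Let $t$ be obtained from $k$ by Lemma 7. We claim:

> $(\ast)$ Relative to $M'$, no word of $W$ has an iteration with at least $t(r)$ blocks of which at most $r$ are distinct.

Suppose $w\in W$ had one. Lemma 7, applied to the second track, gives $k(\ell)$ consecutive blocks of length at most $\ell$, for some $\ell$. These form an iteration in $w$. Its image under $\pi$ is an iteration in $\pi(w)$ relative to $M$, of a kind that was excluded. This proves $(\ast)$.

For $w\in W$, let $L_w$ be the complement in $(\Sigma\times\Delta)^*$ of the finite set
$$K_w=\{w\}\cup\{z\notin M' : |z|<|w|\}.$$
Then $M'\cap L_w=M'\setminus\{w\}$. Put
$$B(r)=\max\{N(r),t(r)\},\qquad N'(r)=(B(r)+1)^r .$$
These functions do not depend on $w$. To prove that $L_w$ has modulus $N'$, suppose that $uX^*v$ meets $K_w$, where $X$ consists of at most $r$ nonempty words. We must show that $uX^{\le N'(r)}v$ meets $K_w$.

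Choose a shortest word $z$ in $K_w\cap uX^*v$, and write $z=ux_1\cdots x_pv$ with $x_i\in X$. Suppose $p>N'(r)$. By Lemma 8, there is a nonempty stretch of blocks in which every block that occurs does so more than $B(r)$ times. Let $y$ be its product and $Y$ its set of blocks, and write $z=u'yv'$ accordingly.

We have $u'Y^*v'\not\subseteq M'$. This is immediate if $z\notin M'$, and it follows from $(\ast)$ if $z=w$. Since $M'$ has modulus $N$, some $y'\in Y^{\le N(r)}$ satisfies $u'y'v'\notin M'$. If $\lambda$ is the greatest length of a word in $Y$, then
$$|y'|\le N(r)\lambda<(B(r)+1)\lambda\le|y|.$$
Thus $u'y'v'$ is shorter than $z$, and hence shorter than $w$. It therefore belongs to $K_w$. It also belongs to $uX^*v$, contradicting the choice of $z$. So $p\le N'(r)$, as required. □

*Proof of Theorem 2.* Corollary 1 shows that statement 1 implies statements 2 and 3.

Conversely, suppose some $M\in\mathcal C(\Sigma)$ is not regular. By Lemma 2 it has a modulus. Take $M'$ and $N'$ from Theorem 5. By stability, $M'\in\mathcal C(\Sigma\times\Delta)$.

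Let $\mathcal D$ be the family of all cofinite languages of modulus $N'$. It contains $\Gamma^*$ for every $\Gamma$. Quotients and inverse non-erasing morphisms preserve both cofiniteness and the modulus, so $\mathcal D$ is stable.

Here is a computable learner for $\mathcal D(\Gamma)$. It needs only the single number $n=N'(|\Gamma|)$. Having seen the finite set $F$, it looks for the least $m$ with $\Gamma^m\Gamma^{\le n}\subseteq F$. It outputs the minimal automaton of $F\cup\Gamma^m\Gamma^*$ if there is such an $m$, and that of $F$ otherwise. By the modulus, every hypothesis is contained in the target. Since the target is cofinite, a suitable $m$ eventually exists. Only finitely many target words are then missing, and they eventually appear.

Over $\Sigma\times\Delta$, the class $\{M'\}\Cap\mathcal D(\Sigma\times\Delta)$ contains $M'$ and infinitely many languages $M'\setminus\{w\}$. Every finite subset of $M'$ lies in one of the latter, so $M'$ has no telltale. By Theorem 1 this class is not learnable. Hence $\mathcal C\Cap\mathcal D$ is not learnable, and statement 2 fails.

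Finally, suppose a learner witnessed weak robustness of $\mathcal D(\Sigma\times\Delta)$ in the presence of $\{M'\}$. Reading each of its hypotheses $H$ as $H\cap M'$ would give a learner for the same unlearnable class. So statement 3 fails too. □

Thus a single fixed interfering language defeats $\mathcal D$, even when the learner knows that language in advance.

**Corollary 2.** *Among the collections of learnable stable families that are closed under $\Cap$ and include every learnable stable family of cofinite languages, there is a greatest one. It consists of the learnable stable families of regular languages.*

*Proof.* That collection is closed under $\Cap$ by Corollary 1. By Theorem 2, no collection of the stated kind can include a family with a non-regular language. □

### 3.4 The Role of the Hypotheses

Neither closure property can be dropped from Corollary 1.

First consider the family consisting of $\Sigma^*$ and the finite languages that omit $\varepsilon$. It is closed under inverse non-erasing morphisms. It is learnable, by guessing the data until $\varepsilon$ appears and $\Sigma^*$ afterwards. Its pointwise intersection with the strictly 2-local family contains $\Sigma^+$ and all finite subsets of $\Sigma^+$, and so is not learnable.

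Next consider the family consisting of $\Sigma^*$ and the finite languages whose word lengths all have the same parity. It is closed under quotients. It is learnable, by guessing the data until both parities appear and $\Sigma^*$ afterwards. Its pointwise intersection with the zero-reversible family contains $(aa)^*$ and all finite subsets of $(aa)^*$, and so is not learnable.

The quantifier over $\mathcal D$ in Theorem 2 also matters. The languages defined by systems of rational linear equations in letter counts form a stable family, which is learnable by taking affine hulls. It contains non-regular languages but is closed under intersection, so it composes with itself. The theorem says that it cannot compose with every learnable stable family of cofinite languages.

## 4 Conclusions

We studied the compositional question of Kaelbling et al. [13] for stable families that are learnable over every alphabet. For families of regular languages, weak robustness to regular interference is automatic, and independently chosen learners can be combined. Every other such family fails to compose with some learnable stable family of cofinite languages, whose constraints merely exclude finitely many words.

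Phonological patterns are widely modelled as regular [14]. Corollary 2 gives a conditional, learning-theoretic reason to expect this. If the available kinds of constraint are stable, remain learnable when freely combined, and include all learnable stable families of cofinite languages, then every constraint is regular.

Several questions remain open. Our counterexample enlarges the alphabet, and we do not know whether this can always be avoided. The results concern identification alone and give no polynomial bounds on time or data. Finally, one may ask whether Theorem 2 has an analogue for tree languages, which would bear on the compositional learning of syntax.
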